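# Nonconvex Matrix Completion at the Degrees-of-Freedom Limit in Almost-Verification Time, under Deterministic Delocalization Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex low-rank methods are observed to complete a matrix from barely more entries than it has degrees of freedom. Guarantees for fixed matrices, however, ask for an unbounded multiple of this number. We remove this factor for a deterministic class of $n\times n$ matrices. We assume that the rank satisfies $n^c\le r\le n^{1-c}$, that the condition number is polylogarithmic, and that both singular subspaces obey two delocalization conditions stronger than standard incoherence. For each such matrix and each fixed $\varepsilon>0$, an expected number $(1+\varepsilon)r(2n-r)$ of random noiseless entries suffices for exact recovery with high probability. Relative error $\xi$ is reached in $n^{1+o(1)}r^2\log(2/\xi)$ operations, close to the cost of checking a solution. The leading constant in the sample size is optimal. The algorithm combines cross-fitted reweighting for the logarithmic penalty, continuation, and a power method on sparse residuals.

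## 1 Introduction

A matrix of size $n\times n$ and rank $r$ has $r(2n-r)$ degrees of freedom. Matrix completion asks how many random entries an efficient algorithm needs in order to recover it. The classical approach minimizes the nuclear norm [2], [3].

Nonconvex regularizers often do better in practice. Yao, Kwok, Wang and Liu [1] made them scalable by combining singular value thresholding, continuation and the power method. Their theory concerns critical points, and leaves open how much recovery power is available at such a low cost. Experiments [6], [7] and message-passing predictions for random models [8], [9] suggest that one can get close to the parameter count.

Recent guarantees reach $O(\mu nr\log n)$ entries for $\mu$-incoherent matrices [10], [11], [14]. On that class the logarithm is necessary, because of block-diagonal examples [3]. Kelner et al. [12] exclude such examples by a regularity condition, but still lose logarithmic and $r^{o(1)}$ factors. Counting thresholds are known for the related problem of generic rigidity [15], without a recovery algorithm.

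In this paper, we show that the parameter count is the threshold on a deterministic class (Theorem 3.7 and Proposition 4.2). The class consists of square matrices of polynomial rank and polylogarithmic condition number whose subspaces are delocalized (A1–A3 below). The result has three main features:

1. The oversampling ratio is any fixed number above one.
2. The matrix is fixed. Only the mask and the algorithm are random, and the individual singular values are unknown.
3. The running time is within $n^{o(1)}$ of the cost of evaluating a rank-$r$ factorization on the mask.

**Table 1.** Guarantees for a fixed matrix. Times omit the dependence on accuracy. The earlier results allow wider classes of matrices.

| method | assumption | entries | time |
|---|---|---|---|
| nuclear norm [10], [11] | incoherence | $O(\mu nr\log n)$ | polynomial |
| Kelner et al. [12] | regular subspaces | $\tilde O(nr^{1+o(1)})$ | $\tilde O(nr^{2+o(1)})$ |
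| Riemannian gradient [13] | incoherence | $O(\mu nr\log n\log(n\kappa))$ | $\tilde O(\mu nr^2)$ |
| smooth continuation [14] | incoherence | $O(\mu nr\log n)$ | $\tilde O(\mu nr^2)$ |
| Algorithm 1 | A1–A3 | $(1+\varepsilon)r(2n-r)$ | $n^{1+o(1)}r^2$ |

Several ingredients are borrowed. Continuation and the power method follow [1], and logarithmic reweighting is from [4], [5]. Message-passing least squares is studied in [16]. Our sample splitting is a form of color coding [17], which Hopkins and Steurer [18] used for estimation with self-avoiding walks. Non-backtracking operators for completion appear in [19]. The resolvent calculation follows the random matrix approach of [20].

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\operatorname{avg}$ for an average over indices. A scalar added to a matrix is a multiple of $I$. Constants may depend on $c$ and $\varepsilon$, and $n$ is large.

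- $L=\log n$ and $\nu=e^{-\sqrt L}$. The symbol $\Lambda$ is a factor $L^{O(1)}$ that may change between lines.
- $x\prec y$ means $x\le \exp(\sqrt L(\log L)^{O(1)})\,y$. This factor is $n^{o(1)}$.
- *Negligible* means $O(n^{-c'})$ for a constant $c'>0$. We write $X\approx Y$ if $\|X-Y\|$ is negligible, and $X\lesssim Y$ if $X\preceq Y+\text{negligible}$.
- *W.o.p.* means with probability $1-n^{-\omega(1)}$.

## 2 Background

### 2.1 Matrix Completion

Write $M=U\Sigma V^\top$, where $U^\top U=V^\top V=nI$ and $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_r)$. Let $u_i,v_j\in\mathbb R^r$ be the rows of $U,V$. Fix $c\in(0,1/2]$ and $\varepsilon\in(0,1]$. Each entry is observed independently with probability
$$p=(1+\varepsilon)\,r(2n-r)/n^2. \tag{1}$$
We make the following assumptions. A2 and A3 are imposed on both $U$ and $V$.

- **A1.** $n^c\le r\le n^{1-c}$ and $1/\kappa\le\sigma_k\le1$, with $1\le\mu,\kappa\le L^{1/c}$.
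- **A2.** $|u_i|^2\le\mu r$ for all $i$. Also, $\operatorname{avg}_i(\langle u_i,\omega\rangle^2-t)_+\le\mu/t+n^{-c}$ for all unit $\omega$ and all $t>0$.
- **A3.** $\operatorname{avg}_i|u_i^\top Au_i-\operatorname{tr}A|\le n^{-c}r$ whenever $\|A\|\le1$.

The algorithm knows $r,c,\varepsilon$ and the bounds $\mu,\kappa$. Assumption A3 says that all subspaces of the column space have nearly flat leverage scores, on the scale $r/n$. The second part of A2 is weaker than a fourth-moment bound. Optimizing over $t$ shows that, for weights $m_i\in[0,1]$,
$$\|\operatorname{avg} m_iu_iu_i^\top\|\le2\sqrt{\mu\operatorname{avg}m_i}+n^{-c}. \tag{2}$$

### 2.2 Nonconvex Low-Rank Regularizers

Consider the logarithmic penalty $\log\det(Z^\top Z+\eta I)$. Reweighted least squares [4], [5] replaces it by its tangent in $Z^\top Z$. Suppose that the current Gram matrix is proportional to $XX^\top$, where $X$ has rows $x_j\in\mathbb R^r$. As $\eta\to0$, the updated $i$th row becomes $X\theta_i$, where
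$$\theta_i=\arg\min_\theta\sum_{j\in S_i}(M_{ij}-\langle x_j,\theta\rangle)^2+\lambda|\theta|^2 \tag{3}$$
and $S_i$ lists the observations in row $i$. We take $\lambda=r\tau$ and decrease $\tau$ geometrically.

## 3 Proposed Algorithm

Sections 3.1–3.3 arrange that (3) uses nearly all observations of a row, with features independent of them. Section 3.4 finds directions that the features have missed. Sections 3.5 and 3.6 give the complete procedure and its convergence. All proofs are in Appendix A. Rows and columns are interchangeable throughout. Put
$$\gamma=2/(2+\varepsilon),\qquad\alpha=\gamma^{1/100}.$$

### 3.1 Splitting the Observations

Give each observed entry an independent Poisson$(-\log(1-p))$ multiplicity, conditioned to be positive. This produces a Poisson sample. Thin and split it into independent layers:

- one *main* layer, of intensity $(2+3\varepsilon/2)r/n$ per entry;
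- $\lfloor L\rfloor$ *auxiliary* layers, each of intensity $p_0=\varepsilon r/(3nL)$.

Their union is $\Omega$. Sums over samples count multiplicities.

The computation has $T=O(\log^3L)$ levels. Assign the rows independently and uniformly to $K=\lceil10T/\varepsilon\rceil$ groups, and do the same for the columns.

A *node* consists of a level $t$, a side (row or column), and unions $\mathcal I,\mathcal J$ of row and column groups. A row node produces features for the rows in $\mathcal I$. For each group $a\subset\mathcal I$, it calls the column node $(t-1,\mathcal I\setminus a,\mathcal J)$, its *child* $a$. There are two roots, one on each side, at level $T$ and with all groups present. Features at level zero are zero.

A node uses main samples only from $\mathcal I\times\mathcal J$, and each level has two auxiliary layers of its own. Thus, conditional on child $a$, the main samples $S_i\subset\mathcal J$ for $i\in a$ are i.i.d. Poisson multisets. W.o.p. their mean size $d$ satisfies
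$$(2+\varepsilon)r\le d\le4r.$$
There are at most $2(T+1)4^K=n^{o(1)}$ nodes, and each is computed once.

### 3.2 Calibration

Different children use different coordinates, which must be reconciled. Let $\bar M$ be $M$ with entries of magnitude above $rn^{-c/4}$ set to zero. From an auxiliary layer, form the sparse matrix $Y$ by adding $\bar M_{ij}/(p_0n)$ at $(i,j)$ for each sample. Form $Y'$ from the second layer.

Given *raw vectors* of dimension at most $3r$ for the rows in $\mathcal I$, calibration has three steps.

1. In each group $a$, of size $n_a$, discard the principal components with second moment below $\nu^2$. Whiten the rest, obtaining vectors $z_i$ with $\operatorname{avg}_az_iz_i^\top=I$.
2. Let $P$ be block diagonal, with block $a$ having rows $z_i/\sqrt{n_a}$. Compute a best positive semidefinite approximation $\hat F\hat F^\top$, with $\hat F$ having $r$ columns, to the symmetric part of $P^\top YY'^\top P$.
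3. Let $\hat F_a$ be block $a$ of $\hat F$. Output $x_i=\Xi_a^\top z_i$, where $\Xi_a=\sqrt{n/n_a}\,\hat F_a$.

For the analysis, define
$$C_a=\operatorname{avg}_az_iu_i^\top,\qquad N_a=\Sigma C_a^\top C_a\Sigma,\qquad w_i=\Sigma u_i-x_i.$$

**Lemma 3.1.** *There is $\Lambda_0=L^{O(1)}$ such that the following hold w.o.p.*

*(a) For fixed $P,Q$ with $\|P\|,\|Q\|\le1$ and $|P|^2,|Q|^2\le fn$, both*
$$\|P^\top(Y-M/n)Q\|\quad\text{and}\quad\|P^\top(YY'^\top-U\Sigma^2U^\top/n)P\|$$
*are at most $\Lambda_0f^{1/4}$ plus a negligible term.*

*(b) After one rotation common to all outputs of the node, $\Xi_a\approx C_a\Sigma$. Consequently,*
$$\operatorname{avg}_ax_ix_i^\top\approx N_a,\quad\operatorname{avg}_az_iw_i^\top\approx0,\quad\operatorname{avg}_aw_iw_i^\top\approx\Sigma^2-N_a. \tag{4}$$

Later steps are equivariant under this rotation, so we suppress it. Call a level *$y$-accurate* if $N_a\succeq\Sigma^2-y$ in every group of every node on that level.

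### 3.3 The Reweighted Step and Its Threshold

At an ordinary level, a row $i\in a$ solves (3) with the features of child $a$. The vectors $\theta_i$ are then calibrated. We always have $\alpha e^{-\log^3L}\le\tau\le2$.

**Proposition 3.2.** *Suppose that the previous level is $\tau$-accurate. Let $N$ be the size-weighted mean of the matrices $N_b$ of child $a$. Then, w.o.p.,*
$$C_a^\top C_a\succeq N(N+\gamma\tau)^{-1}-O(\nu). \tag{5}$$

The scalar map behind (5) is $N\mapsto\sigma^2N/(N+\gamma\tau)$. From any positive start, it converges to $(\sigma^2-\gamma\tau)_+$. Thus the step thresholds the spectrum at $\gamma\tau$, and $\gamma<1$ precisely because the oversampling ratio exceeds one. Zero is also a fixed point, however, so missing directions must be supplied separately.

### 3.4 Finding New Directions by the Power Method

Choose $\ell=O(\log L)$ such that $\rho=\alpha^{3\ell/2}\le1/(L\Lambda_0\mu\kappa)$. A *search* occupies $\ell+1$ levels.

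During the first $\ell$ levels, each node performs the ordinary step and also carries an implicit linear map $B$, from $\mathbb R^n$ to vectors on its own indices. On the level preceding the search, $B$ is coordinate restriction.

For child $a$, let $\Pi$ project orthogonally off the columns of its block-diagonal matrix $P$. Draw an artificial Poisson multiset $S$ of mean size $d$, and put
$$\hat s_b=\Big(1+\operatorname{avg}_{j\in b}x_j^\top\big(\lambda+\textstyle\sum_{k\in S}x_kx_k^\top\big)^{-1}x_j\Big)^{-1}.$$
The parent's map $B'$ is obtained from the child's map $B$ by
$$(B'f)_i=\frac1{d\sqrt\tau}\sum_{j\in S_i}\frac{M_{ij}-\langle x_j,\theta_i\rangle}{\hat s_{b(j)}}\,(\Pi Bf)_j,\qquad i\in a, \tag{6}$$
where $b(j)$ is the group of $j$. We will prove a bound $\|B\|\le\beta_0=\Lambda^\ell$.

After these $\ell$ levels, a column node forms the polynomial filter
$$F=I-(I-BB^\top/\beta_0^2)^{\lceil\beta_0^2/\rho^2\rceil},$$
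extended by zero outside its indices. It applies the randomized power method, with $2r$ vectors and $O(L)$ iterations, to $FY^\top Y'F$. Let $Q$ be the resulting orthonormal basis. Let $q_j$ be the rows of $\sqrt nFQ$, with those of squared norm above $r\rho^{-10}$ set to zero.

On the last level of the search, row $i$ uses the enlarged raw vector
$$\Big(\theta_i,\ d^{-1}\textstyle\sum_{j\in S_i}q_jM_{ij}\Big).$$
Proposition 3.2 also holds on this level.

**Proposition 3.3.** *Suppose that $\tau\ge1/(2\kappa^2)$ and a search starts from an $\alpha\tau$-accurate level. W.o.p. it ends with*
$$N_a\succeq\delta(\Sigma^2-\alpha^3\tau) \tag{7}$$
*in every group, where $\delta=\exp(-O(\log^2L))$.*

### 3.5 The Complete Procedure

For a pair $Z$ of $n\times r$ matrices, let $\|Z\|_\sharp$ be the larger of two numbers: their largest spectral norm divided by $\sqrt n$, and their largest row norm divided by $\sqrt r$.

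**Algorithm 1.**

1. Set $\tau=1/\alpha$.
2. While $\tau>e^{-\log^3L}$:
   - If $\tau\ge1/(2\kappa^2)$, run a search and then $O(\log^2L)$ ordinary levels. Otherwise run $O(1)$ ordinary levels.
   - Replace $\tau$ by $\alpha\tau$.
3. Run one ordinary level. *Certify* the indices whose residual in (3) has norm at most $r\tau^{1/4}$. Run a last level using only samples at indices certified by the child.
4. Whiten the two root outputs, obtaining $\hat U,\hat V$ with $\hat U^\top\hat U=\hat V^\top\hat V=nI$. With a fresh $Y$, set $Z_0=(U_0,V_0)=(\hat U,\ \hat V\hat V^\top Y^\top\hat U/n)$.
5. Put $\beta=\tau^{1/5}$. Let $\mathcal P_1$ project onto the pairs whose rows are within $\beta\sqrt r$ of those of $Z_0$. Let $\mathcal P_2$ project onto the pairs within $\beta\sqrt n$ of $Z_0$ in spectral norm. Starting from $Z_0$, iterate
$$Z\leftarrow\mathcal P_1\mathcal P_2\mathcal P_1\big(Z-h\nabla\mathcal F(Z)\big),$$
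where $h=1/(\Lambda r)$ and
$$\mathcal F(U',V')=\frac12\sum_\Omega(U'V'^\top-M)_{ij}^2+\frac r{2n}|U_0^\top(U'-U_0)|^2.$$

The schedule is fixed in advance and has $O(\log^3L)$ levels.

**Proposition 3.4.** *W.o.p. there is $Z_*=(U_*,V_*)$ with $U_*V_*^\top=M$, $U_0^\top U_*=nI$ and $\|Z_*-Z_0\|_\sharp\le\beta$.*

### 3.6 Convergence Analysis

Step 5 reuses all observations, so its analysis needs two uniform bounds.

**Proposition 3.5.** *W.o.p. every $X=AV^\top+UB^\top$ satisfies*
$$\sum_\Omega X_{ij}^2\ge\chi\frac rn|X|^2,\qquad\chi=\exp(-O(\log^2L)).$$

**Lemma 3.6.** *W.o.p. the following holds for all $\beta>0$ and $A,B\in\mathbb R^{n\times r}$. If all their rows have norm at most $\beta\sqrt r$ and $\min(\|A\|,\|B\|)\le\beta\sqrt n$, then*
$$\sum_\Omega(AB^\top)_{ij}^2\le\Lambda\beta^2r(|A|^2+|B|^2).$$

These lead to the main result.

**Theorem 3.7.** *Fix $c$ and $\varepsilon$. Let $M$ be any $n\times n$ matrix satisfying A1–A3, observed without noise at rate (1). With probability $1-n^{-\omega(1)}$, the products $U'V'^\top$ in Algorithm 1 converge to $M$. For every $\xi\in(0,1)$, they satisfy*
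$$|U'V'^\top-M|\le\xi|M|$$
*after $n^{1+o(1)}r^2\log(2/\xi)$ operations.*

We count real arithmetic and random draws at unit cost. As in [1], a dense $n\times k$ SVD with $k\le n$ costs $O(nk^2)$.

## 4 Applications

A2 and A3 depend only on the two subspaces. They do not restrict how the subspaces are coupled.

**Corollary 4.1.** *Suppose that $n^c\le r\le n^{1-c}$. Let $M=W_1CW_2^\top$, where $C$ is any $r\times r$ matrix of polylogarithmic condition number. After scaling $M$ and decreasing $c$, A1–A3 hold in either of the following cases.*

*(a) Each $W_k$ is a sign matrix whose columns are four-wise independent uniform signs under a uniformly chosen row.*

*(b) Each $W_k$ is a standard Gaussian matrix. Here the conclusion holds w.o.p., simultaneously for all such $C$.*

Case (a) includes explicit examples, such as the Walsh functions from dual BCH codes when $n=4^k$ and $r<\sqrt n$. Case (b) shows that the leading constant in (1) cannot be lowered.

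**Proposition 4.2.** *Let $n^c\le r\le n^{1-c}$ and $p\le(1-\varepsilon)r(2n-r)/n^2$. For every measurable, possibly randomized estimator, some matrix satisfying A1–A3, with the smaller constant of Corollary 4.1, is recovered exactly with probability $o(1)$.*

## 5 Conclusion

For square matrices satisfying A1–A3, the smallest possible sample size and almost-verification time can be attained together, with no random model for the matrix. The result is asymptotic, and its $n^{o(1)}$ overhead is large. It concerns Algorithm 1 and gives no guarantee for the unmodified FaNCL iteration of [1]. Noise, rectangular shapes, bounded rank and polynomial condition numbers are not covered.

## Appendix A: Proofs

We take union bounds over all nodes and indices without comment. Quantities inside expectations have polynomially bounded moments, so events of probability $n^{-\omega(1)}$ can be discarded there.

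### A.1 Standard Tools

Let $S$ be a uniform Poisson multiset of mean size $d$. The Mecke formula and the Poincaré inequality [22] are
$$\mathbb E\sum_{j\in S}f(j,S)=d\,\mathbb E\operatorname{avg}_jf(j,S+j),\qquad\operatorname{Var}f\le d\,\mathbb E\operatorname{avg}_j\big(f(S+j)-f(S)\big)^2.$$
If adding a sample changes $f$ by at most one, then $|f-\mathbb Ef|\le L^2\sqrt d$ w.o.p. This follows from bounded differences after conditioning on $|S|$.

Matrix Bernstein [23] applies to independent sums and, by a limit, to Poisson sums. With summands of norm at most $R$ and variance parameter $v$, the deviation is $O(L\sqrt v+L^2R)$ w.o.p. For a sum $W$ of positive semidefinite terms, conjugating by $(\mathbb EW+L^3R)^{-1/2}$ gives, w.o.p.,
$$\tfrac12\mathbb EW-L^3R\preceq W\preceq2\,\mathbb EW+L^3R. \tag{8}$$
In particular, $\|V_{S_i}\|^2\le\Lambda r$, where the subscript selects rows. Bernstein also gives $Kn_a/n\approx1$ and $\operatorname{avg}_au_iu_i^\top\approx I$. Each group inherits A2 and A3 with a loss of at most $2K$.

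With $2r$ Gaussian starting vectors and $O(L)$ iterations, the power method applied to $\Gamma$ returns $Q$ such that $\|(I-QQ^\top)\Gamma\|\le2\sigma_{r+1}(\Gamma)$, with probability $1-e^{-\Omega(r)}$ [21, Sections 9–10].

We also use symmetrization, Rademacher contraction and the Johnson–Lindenstrauss lemma [24].

### A.2 Regular Arrays

Consider an array $(x_i)$ of vectors of dimension $O(r)$, indexed by a group. Call it *tame* if $\max|x_i|^2\prec r$ and, for all weights $m_i\in[0,1]$,
$$\|\operatorname{avg}m_ix_ix_i^\top\|\prec\sqrt{\operatorname{avg}m_i}+\text{negligible}.$$
Call it *regular* if, in addition, $r^{-1}\operatorname{avg}_i|x_i^\top Ax_i-\operatorname{avg}_kx_k^\top Ax_k|$ is negligible uniformly over $\|A\|\le1$.

Both properties survive linear maps of norm $\prec1$, even data-dependent ones. Tameness also survives concatenation.

**Lemma A.1.** *Take $m=n^{1-o(1)}$ independent vectors of dimension $O(r)$, with $|x_i|^2\prec r$ and mean second moment $C$ of norm $\prec1$. W.o.p. the averages of*
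$$x_ix_i^\top,\qquad(\langle x_i,\omega\rangle^2-t)_+,\qquad r^{-1}|x_i^\top Ax_i-\operatorname{tr}AC|$$
*differ negligibly from their expectations, uniformly over unit $\omega$, $0<t\le n^{c/8}$ and $\|A\|\le1$.*

*Proof.* The first claim is Bernstein's inequality.

For the second, write $(s^2-t)_+=s^2-\min(s^2,t)$. The first term is covered by the first claim. The second is $2\sqrt t$-Lipschitz, so symmetrization and contraction bound its expected uniform deviation by $\prec\sqrt{tr/m}$. Bounded differences and a grid of spacing $1/n$ in $t$ finish this case.

For the third, the same argument bounds the expected uniform deviation by a constant times
$$\frac1{mr}\,\mathbb E\Big\|\sum_i\pm(x_ix_i^\top-C)\Big\|_*\prec\sqrt{r/m}.$$
Here the signs are random, and the nuclear norm is at most $O(\sqrt r)$ times the Frobenius norm. Bounded differences applies again. ∎

The next lemma takes the place of a random model for $M$.

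**Lemma A.2.** *Let $(u_i)$ be a fixed array on a group, with second moment $\approx I$, satisfying A2 and A3 up to factors $\prec1$ and a smaller $c$. Let $\Theta_i$ be i.i.d. matrices with $O(r)$ rows and norm $\prec1$ w.o.p. Then, w.o.p., $(u_i,\Theta_iu_i)$ is tame and*
$$\operatorname{avg}\Theta_iu_iu_i^\top\approx\mathbb E\Theta,\qquad\operatorname{avg}\Theta_iu_iu_i^\top\Theta_i^\top\approx\mathbb E\Theta\Theta^\top.$$
*It is regular if $\operatorname{tr}A\Theta$ and $\operatorname{tr}A\Theta\Theta^\top$ have variance $\prec r$ for each fixed $A$ with $\|A\|\le1$.*

*Proof.* The average of the laws of these vectors is the law of $(u,\Theta u)$, where $u$ is a uniform row independent of $\Theta$. Condition on $\Theta$. By A2, the expectation of the second function in Lemma A.1 is $\prec1/t+\text{negligible}$.

Lemma A.1 transfers this bound and the second moments to the array. Tameness follows from $ms^2\le mt+(s^2-t)_+$, with $t=\min((\operatorname{avg}m_i)^{-1/2},n^{c/8})$.

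By A3, a bounded quadratic form in $(u,\Theta u)$ differs in $L^1$ from its conditional mean by a negligible multiple of $r$. The variance assumption controls the conditional mean. The third part of Lemma A.1 now gives regularity. ∎

### A.3 Proof of Lemma 3.1

(a) Put $H=rn^{-c/4}$. Use A2, the bound $|\Sigma u_i|^2\le\mu r$, and the inequality $s^2\mathbf 1_{s^2>t}\le2(s^2-t/2)_+$. They give
$$\operatorname{avg}_j|M_{ij}-\bar M_{ij}|\le H^{-1}\operatorname{avg}_jM_{ij}^2\mathbf 1_{|M_{ij}|>H}\le\Lambda n^{-c/4}.$$
The same holds for columns. By the Schur test, $\mathbb EY\approx M/n$.

The summands of $P^\top YQ$ have negligible norm. Let $Q_j$ be the rows of $Q$. By (2), one of the two variance parameters is at most
$$\max_i\frac1{p_0n^2}\sum_jM_{ij}^2|Q_j|^2\le\Lambda(\sqrt f+n^{-c}).$$
The other is symmetric. Bernstein proves the first bound, and also $\|Y'\|\le\Lambda$. For the second bound, apply the first to $Y$ with $Q=Y'^\top P/\Lambda$, and then to $Y'$ with $Q=M^\top P/n$.

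(b) Let $F_0=P^\top U\Sigma/\sqrt n$, whose blocks are $\sqrt{n_a/n}\,C_a\Sigma$. Since $|P|^2\le3Kr$, part (a) gives $\hat F\hat F^\top\approx F_0F_0^\top$. The square roots of these matrices are then also close.

Polar decomposition gives an $r\times r$ contraction $R$ with $\hat FR\approx F_0$. Hence $\hat F(I-RR^\top)\hat F^\top\approx0$. Write $R=(RR^\top)^{1/2}O$ with $O$ orthogonal. Since $(I-(RR^\top)^{1/2})^2\preceq I-RR^\top$, we obtain $\hat FO\approx F_0$. Expanding the second moments gives (4). ∎

### A.4 Proof of Proposition 3.2

We analyze ridge regression in a form that will also be used in Section A.7. Let $E$ satisfy $EE^\top=I$, and put $t_j=E^\top x_j+w_j$. For a Poisson multiset $S$ in $\mathcal J$, define
$$G=\Big(\lambda+\sum_Sx_jx_j^\top\Big)^{-1},\quad\Theta=G\sum_Sx_jt_j^\top,\quad D=E-\Theta,$$
$$e_j=t_j-\Theta^\top x_j=w_j+D^\top x_j,\qquad s_j=(1+x_j^\top Gx_j)^{-1}.$$
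Let $\pi_b$ be the relative group sizes, and $N=\sum_b\pi_bN_b$.

**Lemma A.3.** *Let $(2+\varepsilon/2)r\le d\le4r$ and $\lambda=r\tau$, with $\tau\le2$ and $1/\tau\prec1$. Suppose that in each group $(x_j,w_j)$ is regular, and that for some $N_b\succeq0$,*
$$\operatorname{avg}_bx_jx_j^\top\approx N_b,\quad\operatorname{avg}_bx_jw_j^\top\approx0,\quad\operatorname{avg}_b|w_j|^2/r\lesssim\tau,\quad\Sigma^2-\tau\preceq N_b\lesssim\Sigma^2.$$
*Put $k_b=\mathbb E\operatorname{tr}N_bG$, $\bar s_b=1/(1+k_b)$ and $\phi_b=\mathbb E\operatorname{avg}_b|e_j|^2$. Then*
$$\mathbb E\operatorname{avg}_j\Big(|s_j-\bar s_{b(j)}|+r^{-1}\big||e_j|^2-\phi_{b(j)}\big|\Big)\approx0, \tag{9}$$
$$k_b\lesssim1,\qquad\phi_b/\lambda\lesssim2,\qquad\mathbb ED\approx\lambda(\mathbb EG)E,\qquad\mathbb EDD^\top\lesssim\lambda(\lambda+dN/2)^{-1}. \tag{10}$$

*Proof.* By (8),
$$\|\Theta\|\le\frac{\|\sum_St_jt_j^\top\|^{1/2}}{2\sqrt\lambda}\prec1. \tag{11}$$
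Adding sample $j$ makes the exact changes
$$G\to G-s_jGx_jx_j^\top G,\qquad D\to D-s_jGx_je_j^\top,\qquad e_j\to s_je_j. \tag{12}$$
The changes in $\lambda G$ and $D$ have rank one and norm $\prec1$. By Poincaré, $\lambda\operatorname{tr}AG$, $\operatorname{tr}AD$ and $\operatorname{tr}ADD^\top$ have variance $\prec r$ when $\|A\|\prec1$. Together with regularity, this proves (9).

By (9), tameness and Cauchy–Schwarz, we may replace $s_j$ and $|e_j|^2/r$ by their group constants inside averages of outer products. The spectral-norm error is negligible in expectation. Put
$$\bar N=\sum_b\pi_b\bar s_bN_b,\qquad\Phi=\sum_b\pi_b\bar s_b^2\phi_bN_b,\qquad\bar G=(\lambda+d\bar N)^{-1}.$$

Apply Mecke and (12) to the identity $I=\lambda G+\sum_Sx_jx_j^\top G$. This gives $\lambda\mathbb EG\approx\lambda\bar G$.

Next apply them to the normal equation $\lambda\Theta=\sum_Sx_je_j^\top$. This gives $\mathbb E\Theta\approx(d/\lambda)\bar N\,\mathbb ED$, and so $\mathbb ED\approx\lambda\bar GE$.

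Finally, multiply the normal equation by $D^\top$ before applying Mecke:
$$\mathbb E\Theta D^\top=\frac d\lambda\,\mathbb E\operatorname{avg}_j\big(s_jx_je_j^\top D^\top-s_j^2|e_j|^2x_jx_j^\top G\big)\approx\frac d\lambda\big(\bar N\,\mathbb EDD^\top-\Phi\bar G\big).$$
The left side is $\approx\lambda\bar G-\mathbb EDD^\top$. Therefore
$$\mathbb EDD^\top\approx\bar G(\lambda^2+d\Phi)\bar G.$$

Let $R=\max(1,\max_b\bar s_b\phi_b/\lambda)$. The last display gives $\mathbb EDD^\top\lesssim R\lambda\bar G$. Expanding $|w_j+D^\top x_j|^2$ then gives $\phi_b/\lambda\lesssim1+Rk_b$. If $R>1$, the maximizing group has $R(1+k_b)\lesssim1+Rk_b$. Thus $R\approx1$.

It remains to bound $k_b$. Let $s=\min_b\bar s_b$. We have $\bar G^{-1}\succeq\min(ds,r)(N+\tau)$ and $N_b\lesssim N+\tau$. Hence
$$1/s-1=\max_bk_b\lesssim r/\min(ds,r).$$
If $ds<r$, this implies $1\lesssim s+r/d<2r/d$, which contradicts the assumption on $d$. So $k_b\lesssim1$ and $1/2\lesssim s$. All of (10) follows. ∎

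Errors in the three moment hypotheses enter this proof linearly, with coefficients $\prec1$.

We now prove the proposition, taking $E=I$. Then $t_j=\Sigma v_j$ and $\theta_i=\Theta_iu_i$, with the $\Theta_i$ conditionally i.i.d.

Regularity holds at level zero. At later levels, (11), (12) and Lemma A.2 show that $(u_i,\theta_i)$ is regular. The extra block in a search is also of the form $\tilde\Theta_iu_i$, where $\tilde\Theta_i$ and its rank-one increments have norm $\prec1$. The same argument therefore covers it. Calibration is a linear map of norm $O(1/\nu)$ in each group, so it preserves regularity.

The bound (11) involves only $V$ and $\lambda$, and Lemma A.2 starts afresh from A2 and A3 at each level. Thus the constants and negligible exponents do not deteriorate with depth.

By (4), Lemma A.3 applies. With Lemma A.2, it gives
$$\operatorname{avg}_a(u_i-\theta_i)(u_i-\theta_i)^\top\lesssim\gamma\tau(\gamma\tau+N)^{-1}. \tag{13}$$
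The best linear predictor of $u_i$ from $z_i$ has error second moment $\approx I-C_a^\top C_a$. The vector $\theta_i$ is linear in $z_i$, up to a discarded part with second moment at most $\nu^2$. This proves (5). ∎

For later use, if $y\in[\gamma\tau,\tau]$ and $N\succeq\Sigma^2-y$, then (5) implies
$$\Sigma^2-N_a\preceq y\Sigma(N+y)^{-1}\Sigma+O(\nu)\preceq y+O(\nu). \tag{14}$$

### A.5 Proof of Proposition 3.3

By (14), all levels of the search are $\tau$-accurate. Adding a sample changes $\lambda\operatorname{tr}N_bG$ by $O(1)$, so $\hat s_b\approx\bar s_b$ w.o.p. We condition on the child and on $\hat s$.

**Step 1: a crude norm bound.** For $f\in\mathbb R^{\mathcal J}$, put
$$\tilde f_j=\frac{f_j}{\hat s_{b(j)}d\sqrt\tau},\qquad g=\sum_{j\in S}\tilde f_je_j.$$
The sparse matrix in (6) sends $f$ to $(\langle g(S_i),u_i\rangle)_{i\in a}$.

The matrix with rows $e_j$, $j\in S$, is a contraction applied to $V_S\Sigma$. Its norm is therefore at most $\Lambda\sqrt r$. Hence $\mathbb E|g|^2\le\Lambda\operatorname{avg}f_j^2$. Multiplicities are at most $L$ w.o.p., so each row of the sparse matrix has norm at most $\Lambda$. These rows are independent, and (8) bounds the norm of the matrix by $\Lambda$. This proves $\|B\|\le\beta_0=\Lambda^\ell$.

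**Step 2: sharp moments.** Suppose that $\Pi f=f$ and $\operatorname{avg}f_j^2=1$. Put $\bar g=\operatorname{avg}f_jw_j/\sqrt\tau$. We claim that
$$\mathbb Eg\approx\bar g,\qquad\mathbb EDg\approx(\mathbb ED)\bar g,\q\mathbb E|g|^2\lesssim|\bar g|^2+\gamma+\operatorname{avg}m_jf_j^2, \tag{15}$$
where the weights $0\le m_j\prec1$ have negligible mean and do not depend on $f$.

Let $\hat g=d\operatorname{avg}\tilde f_js_je_j$ and $o=G\sum_Sx_j\tilde f_j$. By (12), adding sample $j$ changes $g$ by $s_je_j(\tilde f_j-x_j^\top o)$. Write $\psi=d\operatorname{avg}\tilde f_js_j^2|e_j|^2x_j$. Mecke gives three exact identities:
$$\mathbb Eg=\mathbb E\hat g,\qquad\mathbb EDg=\mathbb E(D\hat g-G\psi),$$
$$\mathbb E|g|^2=\mathbb E\big(\langle\hat g,g\rangle+d\operatorname{avg}\tilde f_j^2s_j^2|e_j|^2-\langle\psi,o\rangle\big).$$

In each group, $f$ is orthogonal to the features. So (9), tameness and Cauchy–Schwarz show that $\hat g-\bar g$ and $\psi/r$ are negligible in $L^2$. Also $\mathbb E|o|^2\prec r^{-2}$. By (9) and $\phi_b/(d\tau)\lesssim\gamma$, the middle term of the last identity is $\lesssim\gamma+\operatorname{avg}m_jf_j^2$. This proves (15).

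**Step 3: the Frobenius norm contracts.** Apply (15), rescaled, to each column of $\Pi B$, and sum. The terms $|\bar g|^2$ contribute $\prec r\beta_0^2/n$, since the matrix with rows $w_j$ has rank at most $r$. The weighted terms contribute at most $\beta_0^2\operatorname{avg}m_j$. Both amounts are negligible.

Hoeffding's inequality over the rows of each group now shows that the mean squared row norm contracts by $\gamma$, up to a negligible error. After $\ell$ levels,
$$|B|^2\le2\gamma^\ell n. \tag{16}$$

**Step 4: the signal.** Apply $B$ to $U$ or $V$, according to the side on which its recursion started. Call the resulting rows $y_j\in\mathbb R^r$. We claim that they are tame and that, in each column group,
$$y_j=H_bv_j+y_j^\circ,\qquad\operatorname{avg}_by_j^\circ v_j^\top\approx0,\qquad\operatorname{avg}_by_j^\circ z_j^\top\approx0. \tag{17}$$
Initially this holds with $H_b=I$ and $y_j^\circ=0$.

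For the induction, note that $\Pi$ preserves tameness. The parent's rows have the form $\Theta_i'u_i$, with i.i.d. $\Theta_i'$. By (8), their norm bounds grow by at most $\Lambda\nu^{-O(1)}$ per level, so $\|\Theta_i'\|\prec1$ throughout.

Apply Lemma A.2 to the stack $(\Theta_i,\Theta_i')$, and set $H_a=\mathbb E\Theta'$. For any $\omega$, the vector $\Theta'^\top\omega$ equals $g$ for $f=\Pi(\langle y_j,\omega\rangle)_j$. The first two relations of (15) show that $y_i^\circ$ has negligible cross moment with $\theta_i$, and hence with $z_i$. This proves (17) at the parent. The first relation also gives
$$H_a\approx\tau^{-1/2}\sum_b\pi_bH_b(I-C_b^\top C_b)\Sigma. \tag{18}$$

Accuracy implies $\|(I-C_b^\top C_b)\Sigma\|^2\lesssim\tau$, so $\|H_a\|\lesssim1$. By tameness, the weighted term in (15) is negligible for these $f$. Hence the largest norm $\mathcal V_t$ of $\operatorname{avg}_by_jy_j^\top$ at step $t$ satisfies $\mathcal V_{t+1}\lesssim1+\gamma\mathcal V_t$. Therefore
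$$\mathcal V_\ell=O(1). \tag{19}$$

**Step 5: each strong direction is detected.** Fix a column node after $\ell$ levels and a unit $\zeta$ with $\zeta^\top\Sigma^2\zeta\ge\alpha^3\tau$. For a suitable $\delta_1=\exp(-O(\log^2L))$, we show that
$$\max_b|C_b\zeta|\ge\delta_1\qquad\text{or}\qquad|\operatorname{avg}q_j\langle v_j,\zeta\rangle|\ge\rho^2. \tag{20}$$
The argument is deterministic on the events already established, so it covers all $\zeta$ at once.

By (5), a group $a$ and any group $b$ of its child satisfy, for $|\omega|\le1$,
$$|C_b\Sigma\omega|^2\le8K\big(|C_a\omega|^2+O(\nu)\big). \tag{21}$$
Suppose that the first alternative of (20) fails. Then $|C_b\Sigma^t\zeta|\le\Lambda^t\delta_1$ in every descendant at distance $t$. Iterating (18) gives
$$H_b\zeta=\tau^{-\ell/2}\Sigma^\ell\zeta+O(\Lambda^\ell\delta_1).$$
By Jensen's inequality, the main term has norm at least $\rho$. Choose $\delta_1$ so that the error is $o(\rho)$.

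Let $\omega$ be the direction of the main term. Let $f$ be the unit vector $U\omega/\sqrt n$ or $V\omega/\sqrt n$, according to the starting side. Put $\bar v=V\zeta/\sqrt n$. Equations (17) and (19) give
$$\langle\bar v,Bf\rangle\ge0.8\rho,\qquad|Bf|=O(1).$$
The filter satisfies $\|(I-F)B\|\le\max_sse^{-s^2/\rho^2}\le\rho/2$. Hence $|F\bar v|=\Omega(\rho)$. By (16), it also satisfies
$$|F|^2\le\operatorname{tr}F\le2|B|^2/\rho^2\le4n\rho^{64}.$$

By Lemma 3.1(a), $FY^\top Y'F$ is within $\rho^{12}$ of $FV\Sigma^2V^\top F/n$, which has rank at most $r$. The power method bound therefore gives
$$\|(I-QQ^\top)FV\|^2/n\le3\kappa^2\rho^{12}.$$
So $|Q^\top F\bar v|=\Omega(\rho)$. At most $2n\rho^{10}$ rows are set to zero when the $q_j$ are formed. By (2), this changes the last quantity by $O(\mu^{1/4}\rho^{5/2})=o(\rho)$. This proves (20).

**Step 6: the last level.** Multiplying a vector by $\Sigma$ cannot decrease its Rayleigh quotient for $\Sigma^2$. Take $\zeta$ as above, and apply (20) in child $a$ to the direction of $\Sigma\zeta$.

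In the first case, (21) gives $|C_a\zeta|\ge\delta_1/\Lambda$. In the second case, Lemma A.2 shows that the extra raw block has second moment at most $\Lambda$, and cross moment with $u_i$ that is $\approx\operatorname{avg}q_jv_j^\top\Sigma$. This gives $|C_a\zeta|\ge1/\Lambda$.

Thus $|C_a\zeta|^2\ge\delta$ for every such $\zeta$, with $\delta=\exp(-O(\log^2L))$. Applying this once more to the direction of $\Sigma\zeta$ yields $\zeta^\top N_a\zeta\ge\delta|\Sigma\zeta|^2$. For every other unit vector, the quadratic form on the right of (7) is negative. This proves (7). ∎

### A.6 Proof of Proposition 3.4

**Continuation.** We show that every pass through step 2 starts from an $\alpha\tau$-accurate level. This is true initially. By (14), accuracy $\tau$ persists throughout the pass.

Put $y=\alpha^3\tau$. The bound $N_a\succeq\delta(\Sigma^2-y)$ comes from Proposition 3.3 when there is a search. Otherwise it holds with $\delta=1/2$, since $\Sigma^2-\tau\succeq\Sigma^2/2$.

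Define $\Delta_t=\operatorname{Diag}(\delta_{k,t}(\sigma_k^2-y))$, where
$$\frac{\delta_{k,t}}{1-\delta_{k,t}}=\frac\delta{1-\delta}\Big(\frac{\sigma_k^2}y\Big)^t.$$
The map $N\mapsto\Sigma N(N+y)^{-1}\Sigma$ is operator monotone where $N+y$ is positive definite. It sends $\Delta_t$ to $\Delta_{t+1}$. Moreover, $\Delta_t+y\succeq\min(\kappa^{-2},y)$, so errors grow by at most $\exp((\log L)^{O(1)})$ over the pass.

Since $y\ge\gamma\tau$, (5) gives $N_a\succeq\Delta_t-\sqrt\nu$ after $t$ ordinary levels. The diagonal entries of $\Sigma^2-\Delta_t$ are
$$y+(1-\delta_{k,t})(\sigma_k^2-y).$$
They are at most $y/\sqrt\alpha$ if $\sigma_k^2\le y/\sqrt\alpha$. Otherwise they are at most $y+y\alpha^{(t-1)/2}/\delta$. After $O(\log(1/\delta))$ levels we therefore have accuracy $\alpha^2\tau$, which closes the induction.

**A sampled frame is well conditioned.** There is $\eta=1/\Lambda$ such that, if a fixed set $\mathcal J'$ omits at most a fraction $\eta$ of $\mathcal J$, then w.o.p.
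$$\sigma_{\min}(V_{S\cap\mathcal J'})^2\ge\eta^3r. \tag{22}$$

To see this, split $S$ into independent parts $S_1,S_2$, with $S_2$ of mean size $\varepsilon r/2$. Put $V_1=V_{S_1\cap\mathcal J'}$ and $R=\eta r(\eta r+V_1^\top V_1)^{-1}$.

Before the deletion, Lemma A.3 with $x_j=v_j$, $w_j=0$ and $\Sigma=I$, followed by bounded differences, gives $\operatorname{tr}R=O(\eta r)$. Each deleted sample adds at most one to this trace, so the bound persists.

Discard also the indices with $|Rv_j|^2>\sqrt\eta\,r$, which form a fraction $O(\sqrt\eta)$. By (2) and (8), for small enough $\eta$ and all unit $\omega$,
$$|V_{S_2\cap\mathcal J'}R\omega|^2\ge\frac{\varepsilon r}8|R\omega|^2-L^3\sqrt\eta\,r.$$
If $|V_1\omega|^2<\eta^3r$, then $|R\omega-\omega|\le\eta$. Since $\|V_S\|\le\Lambda\sqrt r$, it follows that $|V_{S_2\cap\mathcal J'}\omega|^2\ge\varepsilon r/16$. This proves (22).

**Every row becomes accurate.** Consider the first level of step 3. In a child, let $\mathcal J'=\{j:|w_j|^2\le r\sqrt\tau\}$. This omits a fraction at most $2\sqrt\tau$. Let $X,W$ have rows $x_j,w_j$, and put $S'=S_i\cap\mathcal J'$. By (8) and (22),
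$$\|W_{S'}\|\le\Lambda\tau^{1/4}\sqrt r,\qquad\sigma_{\min}(X_{S'})\ge\sqrt r/\Lambda. \tag{23}$$
The residual on $S'$ is $W_{S'}u_i+X_{S'}(u_i-\theta_i)$. Every certified row therefore has $|\theta_i-u_i|\le\Lambda\tau^{1/4}\sqrt r$.

The objective (3) at $\theta=u_i$ has mean at most $\Lambda r^2\tau$. By the Markov and Hoeffding inequalities, at most a fraction $\Lambda\sqrt\tau$ of the rows is uncertified. By (13), the calibration map from $\theta_i$ to $x_i$ is within $\Lambda\sqrt\tau$ of $\Sigma$. Thus all certified outputs satisfy $|w_i|\le\Lambda\tau^{1/4}\sqrt r$.

On the last level, (23) holds with $\mathcal J'$ equal to the certified set, and no other samples are used. Hence, for every row,
$$\|D_i\|=\|\lambda G-GX_{S'}^\top W_{S'}\|\le\Lambda\tau^{1/4}.$$
This bounds each error $D_iu_i$. The $D_i$ are i.i.d. within a group, so (8) bounds the error second moment by $\Lambda\sqrt\tau$.

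Calibration, whitening and Lemma 3.1(a) now give an orthogonal $O$ with
$$\|Z_0-(UO,V\Sigma O)\|_\sharp\le\Lambda\tau^{1/4}.$$
Put $R=(U_0^\top U/n)^{-1}$, which is within $\Lambda\tau^{1/4}$ of $O$. The pair $Z_*=(UR,V\Sigma R^{-\top})$ has the stated properties. ∎

### A.7 Proof of Proposition 3.5

Write $Z=(A,B)$, with rows $a_i,b_j$, and let
$$\langle\mathbf t_{ij},Z\rangle=\langle a_i,v_j\rangle+\langle u_i,b_j\rangle.$$
Let $\mathcal T$ collect these measurements on the main layer. We construct an approximate linear inverse $\mathcal R$, used only in this proof. Let $\eta=1/\Lambda$ be sufficiently small.

**Construction.** Use the nodes of Section 3.1 without calibration, starting from zero estimates. Given the child's estimates $\hat b_j$, estimate $a_i$ by ridge regression of $\langle\mathbf t_{ij},Z\rangle-\langle u_i,\hat b_j\rangle$ on $v_j$. Use $\lambda=r\gamma^t$ at step $t=0,1,\dots$, until $\gamma^t\le\eta^4/2$. Finish with one step at $\lambda=r\eta^2$.

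With $f_j=b_j-\hat b_j$, the new error is
$$f_i=\lambda Ga_i-G\sum_{j\in S_i}v_j\langle f_j,u_i\rangle. \tag{24}$$
There are $O(\log L)$ steps. We have $\|GV_S^\top\|\le1/(2\sqrt\lambda)$, and every sampled row or column frame has norm at most $\Lambda\sqrt r$. So each step amplifies Frobenius norms by at most $\Lambda$. Consequently $\sqrt r\,\|\mathcal R\|$, and the norms of all error maps, are at most $\exp(O(\log^2L))$. Put $\mathcal E=I-\mathcal R\mathcal T$.

**Error on a Gaussian input.** Take $Z$ standard Gaussian. By Lemma A.1, the arrays $(a_i,u_i)$ and $(b_j,v_j)$ satisfy the hypotheses of Lemma A.2 w.o.p.

Equation (24) reads $f_i=D_i(a_i,u_i)$. Here $D_i$ is as in Lemma A.3, with $x_j=v_j$, $w_j=(0,f_j)$, $E=(I,0)$ and $N_b=\Sigma=I$. Lemmas A.2 and A.3 show inductively that $(u_i,f_i)$ is regular, with
$$\operatorname{avg}_af_iu_i^\top\approx0,\qquad\operatorname{avg}_af_if_i^\top\lesssim\gamma\lambda/r.$$
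Norm bounds grow by a factor $\Lambda$ per step and moment errors propagate linearly, so the errors remain negligible.

Let $\Gamma_i=\mathbb E_Zf_if_i^\top$, conditional on the samples. Averaging over $Z$ shows that, w.o.p., $\operatorname{avg}\Gamma_j\preceq\eta^4$ before the last step and $\operatorname{avg}\Gamma_i\preceq\eta^2$ after it. At the last step, (24) also gives, for every $i$,
$$\operatorname{tr}\Gamma_i\le2\lambda\operatorname{tr}G+\frac1{2\lambda}\sum_{j\in S_i}u_i^\top\Gamma_ju_i=O(\mu\eta^2r).$$
For the first term we used (10) and bounded differences. The second has mean $O(\mu\eta^2r)$ and summands $\prec1$, so (8) applies.

**An auxiliary layer controls the remaining directions.** With $\Gamma_i,\Gamma_j$ now denoting the final row and column covariances,
$$|\mathcal E^\top\mathbf t_{ij}|^2\le2v_j^\top\Gamma_iv_j+2u_i^\top\Gamma_ju_i.$$
Its average along any row or column is $O(\mu\eta^2r)$. Call $(i,j)$ *bad* if it exceeds $\eta r$. Each row and column has a bad fraction $O(\mu\eta)$. By (2), $\sum_{\rm bad}\langle\mathbf t_{ij},Z\rangle^2\le n|Z|^2/10$ for all $Z$.

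Every $X$ in the proposition has a representation with $U^\top A=0$, and then $|X|^2=n|Z|^2$. Normalize $|Z|=1$. If $|\mathcal TZ|\ge\eta/\|\mathcal R\|$, we are done.

Otherwise $|\mathcal EZ-Z|\le\eta$, so $\sum_{\rm not\ bad}\langle\mathbf t_{ij},\mathcal EZ\rangle^2\ge n/2$. Let $\mathcal T_0$ be the measurement map of one auxiliary layer, which is independent of $\mathcal E$. By (8), simultaneously for all such $Z$,
$$|\mathcal T_0\mathcal EZ|^2\ge p_0n/4-L^3\eta r\ge p_0n/8.$$
Since $\|\mathcal T_0\|\le\Lambda\sqrt r$ with $\Lambda$ independent of $\eta$, we obtain $|\mathcal T_0Z|^2\ge p_0n/16$. ∎

### A.8 Proof of Lemma 3.6

By homogeneity, take $\beta=1$.

We first define a uniform event. Choose row and column sets $\mathcal I,\mathcal J$, a dimension $k$, and a dyadic $t\in[r^{-1/2}/2,1]$. Assign each chosen index a vector in $(n^{-2}\mathbb Z\cap[-2,2])^k$. Let $\mathcal S$ be the set of pairs whose assigned vectors have inner product of magnitude at least $3t/4$.

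For $s=|\mathcal I|+|\mathcal J|$, there are $e^{O(Lks)}$ such choices. A Poisson variable with mean $m$ exceeds $3m+u$ with probability at most $e^{-u}$. So, w.o.p., all choices satisfy
$$|\Omega\cap\mathcal S|\le12(r/n)|\mathcal S|+L^2ks. \tag{25}$$

Now fix $A,B$, with rows $a_i,b_j$. Pairs whose cosine is at most $r^{-1/2}$ in magnitude contribute at most $5r|A|^2$, because each row has at most $5r$ samples.

Partition the nonzero rows dyadically into sets $\mathcal I_x$ with $|a_i|\in(x/2,x]$ and $\mathcal J_y$ with $|b_j|\in(y/2,y]$. Consider the pairs in $\mathcal I_x\times\mathcal J_y$ whose cosine has magnitude in $(t,2t]$.

By Johnson–Lindenstrauss and rounding, there are grid vectors in dimension $k=O(L/t^2)$ whose inner products match all cosines within $t/4$. The resulting set $\mathcal S$ contains the pairs under consideration. All its members have cosine at least $t/2$ in magnitude. By (25), the contribution is at most a constant times
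$$\frac rn|A_{\mathcal I_x}B_{\mathcal J_y}^\top|^2+L^3x^2y^2(|\mathcal I_x|+|\mathcal J_y|).$$
Sum over $x,y$ and the $O(L)$ values of $t$. The claim follows from $\sum x^2,\sum y^2=O(r)$ and $|AB^\top|^2\le n(|A|^2+|B|^2)$. ∎

### A.9 Proof of Theorem 3.7

**Convergence.** For $\Delta=(A,B)$, write
$$\mathcal F(Z_*+\Delta)=\tfrac12|\mathcal K\Delta+\mathcal B(\Delta,\Delta)|^2.$$
Here $\mathcal K\Delta$ consists of the sampled entries of $X=AV_*^\top+U_*B^\top$, together with $\sqrt{r/n}\,U_0^\top A$. The symmetric bilinear map $\mathcal B$ has $\mathcal B(\Delta,\Delta)$ equal to the sampled entries of $AB^\top$, padded with zeros.

The identity $U_0^\top X=U_0^\top AV_*^\top+nB^\top$ bounds $B$. The definition of $X$ then bounds $A$. Together they give
$$n|\Delta|^2=O(\kappa^2)(|X|^2+|U_0^\top A|^2).$$
Proposition 3.5 and (8) therefore imply
$$\chi r|\Delta|^2/\Lambda\le|\mathcal K\Delta|^2\le\Lambda r|\Delta|^2. \tag{26}$$

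Clipping rows multiplies $Z-Z_0$ on the left by a diagonal contraction. Thus every iterate satisfies $\|Z-Z_0\|_\sharp\le\beta$. Both projections fix $Z_*$.

Let $\Delta=Z-Z_*$, $\tilde Z=\mathcal P_1(Z-h\nabla\mathcal F(Z))$ and $\Delta'=\tilde Z-Z$. Lemma 3.6 gives
$$|\mathcal B(\Delta,\Delta)|\le\Lambda\beta\sqrt r\,|\Delta|,\qquad|\mathcal B(\Delta,\Delta')|\le\Lambda\beta\sqrt r\,(|\Delta|+|\Delta'|).$$
The second bound uses the fact that the lemma needs a spectral bound on only one factor. Since $\beta\le e^{-\log^3L/5}$, (26) gives $\Lambda\beta\sqrt r|\Delta|=o(|\mathcal K\Delta|)$. It follows that
$$\langle\nabla\mathcal F(Z),\Delta+\Delta'\rangle\ge\tfrac12|\mathcal K\Delta|^2-\Lambda\sqrt r\,|\mathcal K\Delta||\Delta'|.$$

The variational inequality for $\mathcal P_1$ now yields
$$|\tilde Z-Z_*|^2\le|\Delta|^2-|\Delta'|^2-2h\langle\nabla\mathcal F(Z),\Delta+\Delta'\rangle\le|\Delta|^2-h(1-h\Lambda^2r)|\mathcal K\Delta|^2.$$
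Take $h=1/(2\Lambda^2r)$. The remaining projections do not increase the distance to $Z_*$. By (26), the squared distance contracts by a factor $1-\exp(-O(\log^2L))$. Hence $n^{o(1)}\log(2/\xi)$ iterations suffice.

**Cost.** Each iteration of step 5 costs $O(|\Omega|r+nr^2)=O(nr^2)$.

Each system (3) has condition number $\prec1$, and a product with its matrix costs $O(r^2)$. A prescribed number $n^{o(1)}$ of gradient steps from zero computes $\hat\Theta_iu_i$, where $\|\hat\Theta_i-\Theta_i\|\le n^{-100}$ w.o.p. The matrices $\hat\Theta_i$ are still conditionally i.i.d., so all estimates above change negligibly.

Calibration and the numbers $\hat s_b$ cost $n^{1+o(1)}r^2$ per node. One pass through the nodes applies $B$, or $B^\top$ in reverse order, to a vector in $n^{1+o(1)}r$ operations. The filter has degree $n^{o(1)}$ and is applied to $O(rL)$ vectors. There are $n^{o(1)}$ nodes, which gives the stated total. ∎

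### A.10 Proofs for Section 4

*Proof of Corollary 4.1.* Let $u$ be a standard Gaussian vector or a vector of four-wise independent signs. For unit $\omega$ and $\|A\|\le1$,
$$\mathbb E\langle u,\omega\rangle^4\le3,\qquad\operatorname{Var}(u^\top Au)\le2r.$$
Together with $(s^2-t)_+\le s^4/(4t)$, this proves (a).

For (b), all rows have squared norm at most $2r$ w.o.p. Lemma A.1 transfers the two bounds to the rows, and monotonicity covers $t>n^{c/8}$. Whitening multiplies the rows by a matrix $\approx I$, which preserves the conditions with a smaller $c$. ∎

*Proof of Proposition 4.2.* Draw $M=W_1W_2^\top/2$ with independent Gaussian factors. It satisfies A1–A3 with probability $1-o(1)$. Its law is absolutely continuous on the rank-$r$ manifold, which has dimension $r(2n-r)$. With probability $1-o(1)$, the mask has fewer entries than this.

Fix such a mask and the estimator's internal randomness. Outside a null set, the observation map has locally constant rank, and its fibers have positive dimension. The estimator is correct at no more than one point of each fiber. By the rank theorem and Fubini's theorem, it is correct with probability zero. Averaging over $M$ gives a fixed admissible matrix with success probability $o(1)$. ∎
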